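\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathbb{D}}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Rfb}{\mathcal{R}_{\mathrm{fb}}}
\newcommand{\Rno}{\mathcal{R}_{0}}

\begin{document}

\title{Mixing Covert and Non-Covert Users with Feedback: Capacity via Postselection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A covert user shares a discrete memoryless multiple-access channel with a non-covert user whose message is known to the warden. We determine the capacity region, in the square-root regime, when the receiver can send feedback to the covert user. We assume that the receiver and the warden have independent noises and that distinct non-covert inputs induce distinct laws at the receiver; a weaker condition suffices. However noisy the receiver's observations are, the region is the same as if the covert user saw all past non-covert inputs without noise. The gain in covert rate can be arbitrarily large. Each interior point needs only a bounded number of public feedback messages, whose total length is of the order of the covert message length. Feedback of smaller order gives no gain. For single-hop Gaussian networks with independent noises at the covert receiver and the warden, the same method removes interference altogether: the covert link attains its interference-free capacity while the non-covert users keep their entire capacity region.
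\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} transmission is covert if a warden who monitors the channel cannot tell whether it takes place. On most memoryless channels this limits the message to order $\sqrt n$ nats in $n$ channel uses \cite{bash}. The optimal constants are known for point-to-point links \cite{wang,bloch}, and for multiple-access channels (MACs) \cite{kuser} and interference channels \cite{cho} on which every user is covert. A covert link is, however, likely to share its medium with ordinary traffic. This was studied for broadcasting in \cite{embed}. Bounhar, Sarkiss and Wigger \cite{bsw} introduced the MAC with a covert User~1 and a non-covert User~2 whose message is known to the warden, and found that the two users compete. Some inputs of User~2 make better cover than others, but User~1 can aim at them only if User~2 commits to a time-sharing pattern, which costs rate. The same authors later treated more users, and an interference channel on which both receivers decode the non-covert message \cite{bsw2,crowd}. These models have no feedback. The closest work on interaction that we know is \cite{twoway}, which uses coordination between two covert users of a two-way channel.

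In this paper we ask how much of this competition remains when User~1 is told what happens on the channel. Feedback can enlarge the capacity region of an ordinary MAC \cite{gaarder,coverleung}, but at first sight it should be useless here. It can tell User~1 only what the receiver knows. And whatever the receiver knows in advance about a symbol of User~2 is information that the symbol no longer delivers, exactly as with time-sharing.

This argument turns out to be wrong. Under the channel assumptions of \cite{bsw}, and a condition that holds for independent noises and distinguishable non-covert inputs, feedback replaces the constraint $r_2\le \MI(X_2;Y|X_1=0,T)$ of \cite{bsw} by
\begin{equation*}
r_2\le\min\{\MI(X_2;Y|X_1=0),\ \Ent(X_2|T)\}.
\end{equation*}
The resulting region cannot be improved even if User~1 \emph{cribs}, that is, observes the past inputs of User~2 without noise (Theorem~\ref{th:main}). Feedback whose length is proportional to that of the covert message suffices for every interior point, and this order is necessary for any gain at all (Theorem~\ref{th:short}). We then consider single-hop Gaussian networks with any number of non-covert users and independent noises at the covert receiver and the warden. There the competition disappears, whatever the interference gains (Theorem~\ref{th:gauss}).

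The argument fails because a covert user is active only on a fraction of order $n^{-1/2}$ of the time, and can therefore wait for rare events. Suppose that User~2 follows several bits by their parity, and that the receiver sees them through an erasure channel. The parity is predictable only when nothing was erased. This is rare, so it costs almost no mutual information. Yet it happens far more often than User~1 needs, and the warden does not know when. Conditioning on such events is called \emph{postselection}; it was studied as a hypothetical communication resource by Ji, Regula and Wilde \cite{jrw}. In covert communication it is available for free. Our main construction (Lemma~\ref{lem:read}) adds vanishing redundancy to the transmission of User~2 so that, under postselection, the receiver can read a short word of its choice almost perfectly, even through a nearly useless channel.

Entropy constraints like the one above are familiar from cribbing \cite{willems} and from coordination games \cite{ghn}, where the observations are noiseless. Our grid construction is reminiscent of the cube schemes for private information retrieval \cite{pir}. We also use pulse-position modulation \cite{ppm}, low-duty-cycle coding \cite{verdu} and soft covering \cite{bloch}.

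\emph{Notation}: Logarithms are natural and $[n]=\{1,\dots,n\}$. We write $\Ent$, $\MI$ and $\KL$ for entropy, mutual information and divergence, and $\chi_2(P\|Q)=\sum_z (P(z)-Q(z))^2/Q(z)$, with an integral for densities. The \emph{composition} of a word lists how often each symbol occurs in it.

\section{Problem Setup}\label{sec:setup}

A memoryless channel $W_{YZ|X_1X_2}$ has inputs in $\{0,1\}$ and in a finite set $\mathcal X_2$ with $|\mathcal X_2|\ge2$. The receiver observes $Y$ and the warden observes $Z$, both over finite alphabets. The messages $W_1,W_2$ and the key $S$ are independent and uniform on sets of sizes $M_1,M_2$ and $K$. Only User~1 and the receiver hold the key. The code is public.

There are two hypotheses, $\mathcal H=0$ and $\mathcal H=1$. Under both, User~2 sends a codeword $x_2^n(W_2)$; it has no randomness and makes no use of feedback. Before channel use $i$, the receiver sends a symbol $F_i$ over a noiseless link. This symbol is a function of $(Y^{i-1},S,\Omega)$, the same under both hypotheses, where $\Omega$ is the receiver's local randomness. It lies in a finite set $\mathcal F_i$ fixed by the code. The \emph{feedback length} is $\sum_i\log|\mathcal F_i|$, and the \emph{number of rounds} is the number of $i$ with $|\mathcal F_i|>1$. User~1 sends $0^n$ under $\mathcal H=0$, and under $\mathcal H=1$ it sends
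\begin{equation}
X_{1,i}=\varphi_i(W_1,S,F^i).
\end{equation}
With \emph{cribbing}, $\varphi_i$ may also depend on $X_2^{i-1}$.

The receiver knows $\mathcal H$. It decodes $W_2$ under $\mathcal H=0$ and $(W_1,W_2)$ under $\mathcal H=1$, with average error probabilities $P_{e0}$ and $P_{e1}$.

The warden knows $W_2$. It observes $(Z^n,F^n)$ if the feedback is \emph{public} and $Z^n$ if it is \emph{private}. \emph{Output feedback} is private feedback with $F_i=Y_{i-1}$. Let $\delta_{n,w_2}$ be the divergence of the warden's observation law under $\mathcal H=1$ from that under $\mathcal H=0$, given $W_2=w_2$. Throughout, we fix a bounded sequence of budgets $\delta_n>0$, which may tend to zero, such that
\begin{equation}
\sigma_n\triangleq\sqrt{n\delta_n}\quad\text{satisfies}\quad \sigma_n/\log n\to\infty .
\end{equation}

\begin{definition}\label{def:ach}
A nonnegative pair $(r_1,r_2)$ is \emph{achievable} if there are codes with $P_{e0},P_{e1}\to0$, with $\max_{w_2}\delta_{n,w_2}\le\delta_n$ for large $n$, and with
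\begin{equation}
\liminf_{n\to\infty}\frac{\log M_1}{\sigma_n}\ge r_1,\qquad
\liminf_{n\to\infty}\frac{\log M_2}{n}\ge r_2 .
\end{equation}
The \emph{capacity region} is the closure of the set of achievable pairs. The codes use \emph{light feedback} if the feedback is public, the number of rounds is bounded, the feedback length and $\log K$ are $O(\sigma_n)$, and there is no cribbing.
\end{definition}

Our converses use the covertness constraint only on average over $w_2$.

\section{Main Results and Examples}

Let $P_{x_1,x}$ and $Q_{x_1,x}$ be the laws of $Y$ and $Z$ when the inputs are $(x_1,x)$. As in \cite{bsw}, we place ourselves in the square-root regime by assuming, for all $x\in\mathcal X_2$,
\begin{equation}\label{eq:A}
\begin{aligned}
P_{1,x}&\ll P_{0,x}, & P_{1,x}&\ne P_{0,x},\\
Q_{1,x}&\ll Q_{0,x}, & Q_{1,x}&\ne Q_{0,x}.
\end{aligned}
\end{equation}
Then $D_Y(x)\triangleq\KL(P_{1,x}\|P_{0,x})$ and $\chi_Z(x)\triangleq\chi_2(Q_{1,x}\|Q_{0,x})$ are positive and finite.

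With feedback, the joint law of $Y$ and $Z$ matters. For achievability we assume that there are a real function $b$ and a one-to-one real function $\bar b$ on $\mathcal X_2$ such that
\begin{equation}\label{eq:B}
\E[b(Y)\mid X_1=0,X_2=x,Z=z]=\bar b(x)
\end{equation}
whenever $Q_{0,x}(z)>0$. Say that the \emph{noises are independent} if $Y$ and $Z$ are conditionally independent given the inputs. In that case \eqref{eq:B} holds exactly when the laws $P_{0,x}$ are pairwise distinct, since $b$ only has to avoid finitely many hyperplanes. It also holds for correlated noises if the conditional laws of $Y$ in \eqref{eq:B} are linearly independent.

For a pmf $P_{TX_2}$ with $T$ finite, define
\begin{align}
\Gamma(P_{TX_2})&\triangleq\max_{\epsilon_t\in[0,1]}\ \frac{\sqrt2\,\E[\epsilon_TD_Y(X_2)]}{\sqrt{\E[\epsilon_T^2\chi_Z(X_2)]}}\label{eq:Gamma}\\
&=\sqrt{2\sum_tP_T(t)\frac{\E[D_Y(X_2)|T=t]^2}{\E[\chi_Z(X_2)|T=t]}},\label{eq:Gamma2}
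\end{align}
where $0/0=0$ and the equality follows from the Cauchy--Schwarz inequality. Without feedback and with an unrestricted key, the region found in \cite{bsw} is the set $\Rno$ of nonnegative pairs such that, for some $P_{TX_2}$,
\begin{equation}
r_1\le\Gamma(P_{TX_2}),\qquad r_2\le\MI(X_2;Y|X_1=0,T).
\end{equation}

\subsection{Main Results}

Let $\Rfb$ be the set of nonnegative pairs such that, for some $P_{TX_2}$,
\begin{subequations}\label{eq:region}
\begin{align}
r_1&\le\Gamma(P_{TX_2}),\\
r_2&\le\MI(X_2;Y|X_1=0),\\
r_2&\le\Ent(X_2|T).
\end{align}
\end{subequations}
By \eqref{eq:Gamma2} and the support lemma \cite{ck}, $|\mathcal X_2|+1$ values of $T$ suffice in both regions, so both are compact. Under \eqref{eq:B}, the bounds in \eqref{eq:region} are positive for every pmf of full support. Hence $\Rfb$ is then the closure of its interior.

\begin{theorem}\label{th:main}
Under \eqref{eq:A} and \eqref{eq:B}, the capacity region with feedback and an unrestricted key is $\Rfb$. More precisely:
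\begin{itemize}
\item[(a)] Every interior point of $\Rfb$ is achievable with light feedback.
\item[(b)] If the noises are independent, every interior point is also achievable with output feedback and no key.
\item[(c)] No pair outside $\Rfb$ is achievable, even with unlimited private feedback, an unlimited key and cribbing. This part needs only \eqref{eq:A}.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Parts (a) and (b) are proved in Section~\ref{sec:scheme}, and part (c) in Section~\ref{sec:converse}.
\end{IEEEproof}
\smallskip

\begin{theorem}\label{th:short}
Assume \eqref{eq:A}. Without cribbing, every pair that is achievable with feedback length $o(\sigma_n)$ lies in $\Rno$. This holds even if the feedback is private and the key and the number of rounds are unlimited.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:converse}.
\end{IEEEproof}
\smallskip

\begin{corollary}\label{cor:gain}
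Assume \eqref{eq:A} and \eqref{eq:B}. Suppose that the channel $x\mapsto P_{0,x}$ has capacity $C$ and a unique optimal input $P^*$, and that $\Ent(P^*)>C$. Then feedback increases the largest covert rate at $r_2=C$ if and only if $D_Y/\chi_Z$ is not constant on the support of $P^*$.
\end{corollary}
\begin{IEEEproof}
In $\Rno$, the rate $r_2=C$ forces $P_{X_2|T=t}=P^*$ for all $t$. The largest covert rate is then $\Gamma_0=\sqrt2\,\E[D_Y]/\sqrt{\E[\chi_Z]}$, with expectations under $P^*$. In $\Rfb$, it forces $P_{X_2}=P^*$. Let $T$ equal $X_2$ with probability $\beta=1-C/\Ent(P^*)$ and be erased otherwise. Then $\Ent(X_2|T)=C$ and
\begin{equation}\label{eq:gain}
\Gamma^2=(1-\beta)\Gamma_0^2+2\beta\,\E[D_Y^2/\chi_Z].
\end{equation}
By Cauchy--Schwarz this exceeds $\Gamma_0^2$ unless $D_Y/\chi_Z$ is constant. If the ratio is constant, \eqref{eq:Gamma2} gives $\Gamma=\Gamma_0$ for every $T$.
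\end{IEEEproof}
\smallskip

In our last result the covert user has its own receiver, which wants only $W_1$ and sends the feedback. Consider a real single-hop Gaussian network with finitely many non-covert transmitters $k\in\mathcal N$. They have independent messages, deterministic encoders without feedback, and per-codeword power constraints $\mathsf P_k>0$. Each of finitely many non-covert receivers observes a linear combination of all inputs in Gaussian noise, and must decode a given subset of the non-covert messages under both hypotheses. Let $\mathcal C$ be the capacity region of this network when the covert user is absent. The covert user has a real input $X_1$. Its receiver and the warden observe
\begin{align}
Y&=X_1+\textstyle\sum_{k\in\mathcal N}g_kX_k+N_Y,\\
Z&=hX_1+\textstyle\sum_{k\in\mathcal N}h_kX_k+N_Z,
\end{align}
where $h\ne0$ and $N_Y,N_Z$ are independent standard Gaussians. The warden knows all non-covert messages. Definition~\ref{def:ach} applies with a rate tuple $\mathbf r$ in place of $r_2$.

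\begin{theorem}\label{th:gauss}
For all values of the interference gains, the capacity region of this Gaussian network with feedback and an unrestricted key is
\begin{equation}
[0,1/h^2]\times\mathcal C .
\end{equation}
Light feedback achieves every $(r_1,\mathbf r)$ with $0\le r_1<1/h^2$ and $\mathbf r\in t\,\mathcal C$ for some $t\in(0,1)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}
\smallskip

\begin{remark}
The value $1/h^2$ is the covert capacity of the link in isolation, cf.\ \cite{wang}. The theorem does not require a formula for $\mathcal C$, and the covert receiver decodes none of the non-covert messages.
\end{remark}

\subsection{Numerical Examples}

\begin{example}
Let $\mathcal X_2=\{0,1\}$. The receiver sees $X_1$ and $X_2$ through two binary symmetric channels with crossover probability $p$. The warden sees $X_1$ through a third one, with crossover probability $q_{X_2}$. The three noises are independent and $p,q_0,q_1\in(0,1/2)$. Then $D_Y$ is constant, and $\chi_x\triangleq\chi_Z(x)=(1-2q_x)^2/(q_x(1-q_x))$. By \eqref{eq:gain}, when User~2 operates at capacity, feedback multiplies the largest covert rate by at least
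\begin{equation}
\sqrt{1-\beta+\beta\,\frac{(\chi_0+\chi_1)^2}{4\chi_0\chi_1}},
\end{equation}
where $\beta$ is the binary entropy of $p$ in bits. For $(p,q_0,q_1)=(0.11,0.1,0.45)$ this factor exceeds $4.7$, and it is unbounded as $q_1\to1/2$. For $q_0\neq q_1$ it \emph{increases} as the receiver's observations get noisier.
\end{example}

\begin{example}
In the Gaussian model, take one non-covert link with unit gain, unit noise variance and power $400$, and let its gain to the covert receiver be $1/2$. The covert receiver cannot decode a message of rate close to $\frac12\log401$. Treating that signal as noise gives the covert rate $1/(101h^2)$. Theorem~\ref{th:gauss} gives $1/h^2$.
\end{example}

\section{Coding Scheme Achieving Theorem~\ref{th:main}}\label{sec:scheme}

The scheme is built from frames whose length does not grow with $n$. We first turn any suitable frame into a code, and then construct the frame in two steps.

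\subsection{From Frames to Codes}\label{sec:frames}

This subsection applies to any memoryless channel, including the Gaussian network. A \emph{design} consists of:
\begin{itemize}
\item a length $N$ and a random word $A=(A_1,\dots,A_N)$ of non-covert inputs with finite support, called the \emph{frame};
\item a finite set $\mathcal G\ni0$ of covert inputs and, for each $i\in[N]$, a randomized rule that produces a \emph{grant} $G\in\mathcal G$ from $Y^{i-1}$;
\item a finite-valued statistic $O$ in the following experiment.
\end{itemize}
Let $I$ be uniform on $[N]$ and let $U$ be a bit, with $A,I,U$ independent. The frame $A$ is sent, and rule $I$ produces $G$. User~1 sends $G$ at time $I$ if $U=1$; all its other inputs are $0$. The statistic $O$ is a function of $A$, $I$, $Y^N$ and the randomness of the rule.

The design is \emph{blind} if $G$ is independent of $Z^{I-1}$ given $(I,A)$. Let $p_i(\cdot|a)$ be the law of $G$ given $(I,A)=(i,a)$, and put
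\begin{align}
\widetilde Q_{i,a}&\triangleq\textstyle\sum_{x_1\in\mathcal G}p_i(x_1|a)\,Q_{x_1,a_i},\\
c_i(a)&\triangleq\chi_2(\widetilde Q_{i,a}\|Q_{0,a_i}),\qquad c\triangleq\E[c_I(A)],\\
d&\triangleq\KL(P_{O|U=1}\|P_{O|U=0}).
\end{align}

\textit{Preparations:} Fix $\lambda,\eta\in(0,1/2)$ and set
\begin{equation}\label{eq:J}
J=\left\lfloor\frac{\sigma_n}{\lambda}\sqrt{\frac{2(1-\lambda)(1-2\eta)}{c}}\right\rfloor,\quad
B=\left\lfloor\frac{n}{NJ}\right\rfloor .
\end{equation}
The block carries $J$ segments of $B$ frames each. The frames are interleaved: \emph{round} $i$ carries the $i$-th symbols of all $JB$ frames. The remaining $o(n)$ channel uses carry fixed inputs, with $X_1=0$.

\textit{Codebook generation:} The key consists of an index $s\in[K_0]$ and $NJ$ pad symbols that are uniform modulo $|\mathcal G|$. Here $K_0$ is the least power of two above $(2e(1+c_{\max}))^J$, with $c_{\max}=\max_{i,a}c_i(a)$. For each $s$ and each segment $j$, draw a \emph{candidate} $(k_j,i_j)$ uniformly from $[B]\times[N]$. For each $(w_1,s)$, draw a word $u^J(w_1,s)$ with Bernoulli-$\lambda$ entries. All draws are independent.

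\textit{Encoding and Decoding:} The receiver obtains a grant $G_j$ by applying rule $i_j$, with fresh randomness, to frame $k_j$ of segment $j$. Before round $i$ it broadcasts $J$ symbols, each encrypted with a fresh pad symbol. The $j$-th one is $G_j$ if $i_j=i$, and $0$ otherwise. Under $\mathcal H=1$, User~1 sends $G_j$ at the $j$-th candidate if $u_j(W_1,s)=1$, and $0$ everywhere else. The receiver decodes $W_1$ from the statistics $O_1,\dots,O_J$ of the candidate frames.

\begin{lemma}\label{lem:code}
Consider a blind design with $c,d\in(0,\infty)$, and let $0<r_1<\sqrt2\,d/\sqrt c$ and $M_1=\lceil e^{r_1\sigma_n}\rceil$. The above code uses light feedback and has at most $J=O(\sigma_n)$ nonzero inputs. Suppose that the $JB$ frames are i.i.d.\ copies of $A$, independent of the covert code and known to the warden. Then, for suitable $\lambda$ and $\eta$, and on average over the frames and the code:
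\begin{itemize}
\item[(i)] the warden's divergence is at most $(1-\eta)\delta_n$ for large $n$;
\item[(ii)] $W_1$ can be decoded from the key and $O^J$ with vanishing error probability.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:code}.
\end{IEEEproof}

\subsection{Making User 2 Predictable}

In this subsection and the next we write $X$ for $X_2$, and outputs are generated with $X_1=0$. The next lemma makes the inputs of User~2 predictable from their \emph{noiseless} past.

\begin{lemma}\label{lem:tree}
Fix $P_{TX}$, weights $\epsilon_t\in[0,1]$ and $\gamma>0$, and let $R=\min\{\MI(X;Y),\Ent(X|T)\}$. There are a length $\ell$, a random word $X^\ell$ and functions $f_j\colon\mathcal X_2^{j-1}\to[0,1]$ such that $\MI(X^\ell;Y^\ell)\ge\ell(R-\gamma)$ and
\begin{align}
\Big|\frac1\ell\sum_{j=1}^\ell\E[f_jD_Y(X_j)]-\E[\epsilon_TD_Y(X)]\Big|&\le\gamma,\label{eq:t1}\\
\Big|\frac1\ell\sum_{j=1}^\ell\E[f_j^2\chi_Z(X_j)]-\E[\epsilon_T^2\chi_Z(X)]\Big|&\le\gamma,\label{eq:t2}
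\end{align}
where $X_j$ is the $j$-th symbol of $X^\ell$ and $f_j=f_j(X^{j-1})$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:tree}.
\end{IEEEproof}

\subsection{Reading the Past by Postselection}

The receiver does not know $X^{j-1}$ and cannot evaluate $f_j$. It can nevertheless issue a grant with probability almost proportional to $f_j$.

\begin{lemma}\label{lem:read}
Assume \eqref{eq:B}. Fix a random word $X^\ell$, functions $f_j\colon\mathcal X_2^{j-1}\to[0,1]$ and $\gamma>0$. There are an integer $M$, a constant $\kappa>0$ and a blind design with $\mathcal G=\{0,1\}$ as follows. The frame consists of $M$ independent copies $X^\ell(v)$ of $X^\ell$, and of at most $\gamma M\ell$ further symbols, at which $G=0$. For every value of the frame, the probability that $G=1$ at the position of $X_j(v)$ differs from $\kappa f_j(X^{j-1}(v))$ by at most $\kappa\gamma$.
\end{lemma}

\begin{IEEEproof}
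\emph{Reduction to bits.} After an affine change we may assume that $b$, and hence $\bar b$, takes values in $[1/3,2/3]$. Put $q_1=\bar b$ and $q_0=1-\bar b$. The rule turns each past output $y$ independently into a bit that equals $1$ with probability $b(y)$. By \eqref{eq:B}, given the frame and the warden's past outputs, these bits are independent, and the bit for input $x$ equals $s$ with probability $q_s(x)$. This law does not involve the warden's outputs. Hence any rule that uses only these bits is blind.

Since $\bar b$ is one-to-one, there are $m\ge2$ and a map $\xi\colon\{0,1\}^m\to\mathcal X_2$ that recovers every $x$ from $m$ independent Bernoulli-$\bar b(x)$ bits with error probability at most $\gamma/(2\ell)$. We will simulate $m$ such bits for a symbol that was sent only once.

\emph{The frame.} Let $L\geq 2$ be large and $M=L^{2m}$. Index the copies by the points $v$ of the grid $[L]^{2m}$. A \emph{line} is a set of $L$ points obtained by varying one coordinate; there are $2mM/L$ lines. The frame consists of $\ell$ consecutive layers. Layer $k$ contains the symbols $X_k(v)$ for all $v$, followed by a \emph{trailer} of $\lfloor\gamma M\rfloor$ symbols. The trailer encodes the composition of $X_k(\cdot)$ on every line. As $L\to\infty$, this information takes at most
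\begin{equation}
(L+1)^{2m|\mathcal X_2|M/L}=e^{o(M)}
\end{equation}
values. The channel from inputs to bits has positive capacity, and below capacity the maximal error probability can be made exponentially small \cite[Sec.~5.6]{gallager}. So for large $L$, each trailer can be decoded from its bits with maximal error probability at most $e^{-\zeta M}$, where $\zeta>0$ does not depend on $L$.

\emph{An identity.} Fix $v$ and $r\in[m]$. Let $\Pi_r$ be the plane through $v$ obtained by varying coordinates $2r-1$ and $2r$. Let $\Lambda_r$ and $\Lambda_r'$ be its two lines through $v$, and put $\mathcal S_r=\Pi_r\setminus(\Lambda_r\cup\Lambda_r')$. The points of $\mathcal S_r$ differ from $v$ in exactly these two coordinates, so $\mathcal S_1,\dots,\mathcal S_m$ are disjoint. Since $\Lambda_r\cap\Lambda'_r=\{v\}$, for $s\in\{0,1\}$ we have
\begin{equation}\label{eq:identity}
\prod_{u\in\mathcal S_r}q_s(X_k(u))=q_s(X_k(v))\,\Theta_{k,r}(s),
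\end{equation}
where
\begin{equation}
\Theta_{k,r}(s)\triangleq\frac{\prod_{u\in\Pi_r}q_s(X_k(u))}{\prod_{u\in\Lambda_r}q_s(X_k(u))\prod_{u\in\Lambda'_r}q_s(X_k(u))}.
\end{equation}
The left side of \eqref{eq:identity} is the probability that all bits of layer $k$ on $\mathcal S_r$ equal $s$. A plane is a disjoint union of lines, so $\Theta_{k,r}(s)$ is determined by the content of trailer $k$. It is at least $3^{-L^2}$ for every possible content.

\emph{The rule.} At the position of $X_j(v)$, the receiver decodes the trailers of the layers $k<j$ and computes estimates $\widehat\Theta_{k,r}$. It then checks whether, for every $k<j$ and $r\in[m]$, the bits of layer $k$ on $\mathcal S_r$ have a common value $s_{k,r}$. If not, it sets $V=0$. If so, it writes $\mathbf s_k=(s_{k,1},\dots,s_{k,m})$ and sets
\begin{equation}
V=\frac{f_j(\xi(\mathbf s_1),\dots,\xi(\mathbf s_{j-1}))}{\prod_{k<j}\prod_{r\in[m]}\widehat\Theta_{k,r}(s_{k,r})}.
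\end{equation}
With $\kappa=3^{-m\ell L^2}$ we have $0\le\kappa V\le1$. The rule outputs $G=1$ with probability $\kappa V$.

\emph{Analysis.} Condition on the frame. Define $V^\circ$ like $V$, but with the true values $\Theta_{k,r}$. By \eqref{eq:identity} and the disjointness of the sets $\mathcal S_r$, the mean of $V^\circ$ is
\begin{equation}
\sum_{\mathbf s_1,\dots,\mathbf s_{j-1}}\!\!f_j(\xi(\mathbf s_1),\dots,\xi(\mathbf s_{j-1}))\prod_{k<j,\,r}q_{s_{k,r}}(X_k(v)).
\end{equation}
This is the mean of $f_j$ when each $X_k(v)$ is estimated by $\xi$ from $m$ independent bits. By the union bound, it is within $\gamma/2$ of $f_j(X^{j-1}(v))$. Moreover, $V=V^\circ$ unless a trailer is decoded wrongly, so
\begin{equation}
|\E[V]-\E[V^\circ]|\le\ell\,e^{-\zeta M}3^{m\ell L^2}.
\end{equation}
Since $M\ge L^4$, this is below $\gamma/2$ for large $L$.
\end{IEEEproof}

\subsection{Completing the Proof}

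\emph{Part (a).} An interior point $(r_1,r_2)$ satisfies \eqref{eq:region} strictly for some $P_{TX_2}$. Take maximizing weights in \eqref{eq:Gamma}. Apply Lemma~\ref{lem:tree} and then Lemma~\ref{lem:read}, and let $O=(I,A,G,Y_I)$. The law of $(I,A,G)$ does not depend on $U$, so
\begin{align}
d&=\E[p_I(1|A)D_Y(A_I)]\nonumber\\
 &=\kappa\frac{M\ell}{N}\big(\E[\epsilon_TD_Y(X_2)]+O(\gamma)\big),\\
c&=\E[p_I(1|A)^2\chi_Z(A_I)]\nonumber\\
 &=\kappa^2\frac{M\ell}{N}\big(\E[\epsilon_T^2\chi_Z(X_2)]+O(\gamma)\big),
\end{align}
with implied constants that depend only on the channel. The tiny factor $\kappa$ cancels in $d/\sqrt c$. Since $M\ell\le N\le(1+\gamma)M\ell$, we have $\sqrt2\,d/\sqrt c>r_1$ for small $\gamma$. The $M$ copies are independent, so when User~1 is silent we also have
\begin{equation}
\frac1N\MI(A;Y^N)\ge\frac{R-\gamma}{1+\gamma}>r_2
\end{equation}
for small $\gamma$.

Give User~2 a random codebook of $\lceil e^{nr_2}\rceil$ words, each made of $JB$ i.i.d.\ frames. The receiver looks for the unique codeword whose frame-wise joint type with the output is within a small fixed variational distance of $P_{AY^N}$. User~1 affects at most $J=o(JB)$ frames, so under both hypotheses the true codeword passes with probability tending to one. The other codewords are independent of the output, so by the method of types \cite{ck} the probability that any of them passes tends to zero. Having decoded $W_2$, the receiver computes $O^J$, and Lemma~\ref{lem:code} applies.

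Let $e_n\to0$ be a positive bound on the ensemble mean of $P_{e0}+P_{e1}$. Call $w_2$ \emph{good} for a code if $\delta_{n,w_2}\le\delta_n$ and the two error probabilities given $W_2=w_2$ sum to at most $\sqrt{e_n}$. By Lemma~\ref{lem:code}(i) and Markov's inequality, the expected fraction of good messages is at least $\eta-\sqrt{e_n}$. Fix a code with at least this fraction, and discard its other messages. This does not change the asymptotic rate of User~2, and proves (a).

\emph{Part (b).} With independent noises every rule is blind. We may therefore round the probabilities $\Pr(G=1|I,Y^{I-1})$ to dyadic rationals, which changes $c$ and $d$ arbitrarily little. The index $s$ and the randomness of all grants then amount to $O(\sigma_n)=O(\sqrt n)$ fair bits. Given these bits and output feedback, User~1 computes the grants itself, and no pads are needed.

To create the bits, begin with $\lceil n^{2/3}\rceil$ channel uses with fixed inputs $(0,x)$. By \eqref{eq:A}, $P_{0,x}$ is not a point mass. Von Neumann's procedure \cite{vn} thus extracts enough bits from the outputs, except with vanishing probability. Given success, the bits are exactly uniform. Both the bits and the success event are independent of the warden's outputs during this preamble. Run the code on the remaining channel uses, with User~1 silent in case of failure. By convexity, this does not increase the divergence. \hfill$\blacksquare$

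\begin{remark}
The same argument achieves the interior of $\Rno$ without feedback, in the normalization of Definition~\ref{def:ach}. Take independent $A_i\sim P_{X_2|T=t_i}$ for a fixed sequence $t^N$, and draw the grants from the key with rational probabilities $\epsilon_{t_i}$.
\end{remark}

\section{Converse Proofs to Theorems~\ref{th:main} and~\ref{th:short}}\label{sec:converse}

Consider codes as in Definition~\ref{def:ach}, with any feedback and possibly with cribbing. Let $I$ be uniform on $[n]$ and independent of everything else. Put $\rho_n=\sigma_n/n$ and
\begin{equation}
\alpha_i=\Pr(X_{1,i}=1\mid W_2,\mathcal H=1),
\end{equation}
and write $\alpha=\alpha_I$ and $X_2=X_{2,I}$.

\begin{lemma}\label{lem:conv}
Assume \eqref{eq:A}. Then $\E[\alpha^2]=O(\rho_n^2)$. Suppose further that, for each large $n$, some finite random variable $T$ and some function $\hat\alpha=\hat\alpha(T)\ge0$ satisfy $\E[(\hat\alpha-\alpha)^2]\le\nu^2\rho_n^2$, with $\nu\geq 0$ fixed. Then
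\begin{equation}
\frac{\log M_1}{\sigma_n}\le\Gamma(P_{TX_2})+O(\nu)+o(1).
\end{equation}
The constants in $O(\cdot)$ depend only on the channel.
\end{lemma}

\begin{IEEEproof}
By Fano's inequality, $(1-P_{e1})\log M_1-\log2$ is at most $\MI(W_1;Y^n|W_2,S,\Omega)$. This is at most the mean divergence of the law of $Y^n$, given $(W_1,W_2,S,\Omega)$, from $\prod_iP_{0,X_{2,i}}$. The chain rule therefore gives
\begin{equation}\label{eq:fano}
(1-P_{e1})\log M_1\le n\E[\alpha D_Y(X_2)]+\log2 .
\end{equation}

Let $\psi_x(a)=\KL((1-a)Q_{0,x}+aQ_{1,x}\|Q_{0,x})$. Given $W_2$, the law of $Z^n$ under $\mathcal H=0$ is a product. The warden's divergence is thus at least the sum of the divergences of the marginals of $Z^n$, and
\begin{equation}\label{eq:psi}
\E[\psi_{X_2}(\alpha)]\le\delta_n/n=\rho_n^2 .
\end{equation}
The function $\psi_x$ is continuous and nondecreasing, is positive on $(0,1]$, and satisfies $\psi_x(a)/a^2\to\chi_Z(x)/2$ as $a\to0$. Hence $\psi_x(a)/a^2$ is bounded away from zero, and $\E[\alpha^2]=O(\rho_n^2)$.

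Put $\alpha'=\min\{\alpha,\sqrt{\rho_n}\}$. Then $\E[\alpha-\alpha']\le\E[\alpha^2]/\sqrt{\rho_n}=o(\rho_n)$. Since $\rho_n\to0$, \eqref{eq:psi} also gives $\E[\alpha'^2\chi_Z(X_2)]\le(2+o(1))\rho_n^2$. Now put $\epsilon_T=\min\{\hat\alpha,\sqrt{\rho_n}\}$, so that $|\epsilon_T-\alpha'|\le|\hat\alpha-\alpha|$. By the triangle inequalities in $L^1$ and $L^2$,
\begin{align*}
\E[\alpha D_Y(X_2)]&\le\E[\epsilon_TD_Y(X_2)]+(O(\nu)+o(1))\rho_n,\\
\sqrt{\E[\epsilon_T^2\chi_Z(X_2)]}&\le(\sqrt2+O(\nu)+o(1))\rho_n .
\end{align*}
Combine these bounds with \eqref{eq:Gamma} and \eqref{eq:fano}, and note that $\Gamma$ is bounded by a constant of the channel.
\end{IEEEproof}
\smallskip

Under $\mathcal H=0$, the pair $(S,\Omega)$ is independent of $(W_2,Y^n)$. Fano's inequality gives
\begin{equation}\label{eq:fano2}
(1-P_{e0})\log M_2\le\MI(W_2;Y^n)+\log2,
\end{equation}
with $Y^n$ generated under $\mathcal H=0$.

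\emph{Proof of Theorem~\ref{th:main}(c).} By causality, $\alpha_i$ depends on $W_2$ only through $X_2^{i-1}$, even with cribbing. So Lemma~\ref{lem:conv} applies with $T=(I,X_2^{I-1})$, $\hat\alpha=\alpha$ and $\nu=0$. The mutual information in \eqref{eq:fano2} equals $\MI(X_2^n;Y^n)$. It is at most $n\MI(X_2;Y|X_1=0)$, by memorylessness and concavity. It is also at most $\Ent(X_2^n)=n\Ent(X_2|T)$. The claim follows because $\Rfb$ is closed. \hfill$\blacksquare$

\emph{Proof of Theorem~\ref{th:short}.} Fix $\nu>0$. For one realization of $W_2$, run the system $m_n=\lceil1/(\nu^2\rho_n)\rceil$ times under $\mathcal H=1$, each time with a fresh covert message, key, receiver randomness and noise. Let $\mathbf X$ collect the $m_n$ input sequences of User~1. It is a function of the feedback symbols and of the covert messages and keys. The latter are independent of $W_2$, so
\begin{equation}
\MI(W_2;\mathbf X)\le m_n\cdot o(\sigma_n)=o(n).
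\end{equation}
Let $T=(I,\mathbf X)$, and let $\hat\alpha$ be the fraction of runs with input $1$ at time $I$. Given $(I,W_2)$, the variable $m_n\hat\alpha$ is binomial with parameters $m_n$ and $\alpha$. Hence
\begin{equation}
\E[(\hat\alpha-\alpha)^2]\le\E[\alpha]/m_n=O(\nu^2\rho_n^2),
\end{equation}
and Lemma~\ref{lem:conv} gives $\log M_1/\sigma_n\le\Gamma(P_{TX_2})+O(\nu)+o(1)$.

Generate $Y^n$ in \eqref{eq:fano2} by one more run with the same $W_2$, now under $\mathcal H=0$. By memorylessness,
\begin{align}
\MI(W_2;Y^n)&\le\MI(W_2;\mathbf X)+\MI(W_2;Y^n|\mathbf X)\nonumber\\
&\le o(n)+n\MI(X_2;Y|X_1=0,T).
\end{align}
Let $n\to\infty$ and then $\nu\to0$, and use that $\Rno$ is closed. \hfill$\blacksquare$

\section{Summary and Discussion}

Under \eqref{eq:A} and \eqref{eq:B}, feedback to the covert user is worth as much as noiseless cribbing. The entropy of the non-covert codeword that the channel noise would have destroyed can be spent on guiding the covert user. In single-hop Gaussian networks with independent noises at the covert receiver and the warden, feedback removes the tradeoff between covert and non-covert rates. In both cases the non-covert users hold no key and keep nothing from the warden.

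The results are asymptotic. Our frames and the constants in $O(\sigma_n)$ are very large and grow near the boundary of the region, and the Gaussian scheme relies on the exact tails of the noise. The feedback link is noiseless and is not itself hidden: public feedback is sent under both hypotheses. We have not determined the region for a given finite ratio of feedback length to $\sigma_n$. Nor have we determined it when \eqref{eq:B} fails, although $\Rfb$ remains an outer bound there.

\appendices

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

There are $N$ rounds, the feedback length is $NJ\log|\mathcal G|$, and $\log K=O(J)$. So the feedback is light.

\subsection{Error Probability Analysis}

The pairs $(u_j(W_1,s),O_j)$ are i.i.d.\ copies of $(U,O)$ with $\Pr(U=1)=\lambda$. The competing codewords are independent of them. By the random coding theorem for discrete memoryless channels, the error probability vanishes if $\log M_1\le(1-\eta)J\,\MI(U;O)$. Moreover,
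\begin{equation}
\MI(U;O)=\lambda d-\KL(P_O\|P_{O|U=0})=\lambda d-O(\lambda^2).
\end{equation}
In view of \eqref{eq:J}, claim (ii) holds for small $\lambda$ and $\eta$.

\subsection{Covertness Analysis}

The grants and the channel inputs do not depend on the pads. Hence, under both hypotheses, $F^n$ is uniform and independent of the frames and $Z^n$. It contributes nothing to the divergence.

Fix the frames $a^{j,k}$, $j\in[J]$, $k\in[B]$. Let $Q_0=\prod_jQ_0^{(j)}$ be the law of the warden's outputs on the $J$ segments under $\mathcal H=0$. Let $Q_\theta$ be their law under $\mathcal H=1$, given $\theta=(k_j,i_j,u_j)_{j\in[J]}$. By blindness, $Q_\theta$ arises from $Q_0$ by changing only the factors at the candidates with $u_j=1$. Thus $Q_\theta=\prod_jQ_\theta^{(j)}$, with
\begin{equation}\label{eq:Qtheta}
\frac{dQ_\theta^{(j)}}{dQ_0^{(j)}}=1+u_j\Delta_{j,k_j,i_j}.
\end{equation}
Here $1+\Delta_{j,k,i}$ is the likelihood ratio of $\widetilde Q_{i,a}$ to $Q_{0,a_i}$ for $a=a^{j,k}$, evaluated at the $i$-th output of that frame. Under $Q_0$, the variables $\Delta_{j,k,i}\ge-1$ are independent, with mean zero and variance $c_i(a^{j,k})$.

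The ensemble average $\bar Q=\E[Q_\theta]$ is also a product over segments. Its $j$-th factor has density $1+\Delta_j$ with respect to $Q_0^{(j)}$, where
\begin{equation}
\Delta_j=\frac{\lambda}{BN}\sum_{k,i}\Delta_{j,k,i}\ge-\lambda .
\end{equation}
For $t\ge-\lambda$, Taylor's theorem gives $(1+t)\log(1+t)\le t+t^2/(2(1-\lambda))$. Summing over segments and averaging over the frames, we obtain
\begin{equation}\label{eq:ideal}
\E\,\KL(\bar Q\|Q_0)\le\frac{J\lambda^2c}{2(1-\lambda)BN}\le(1-2\eta+o(1))\delta_n,
\end{equation}
by \eqref{eq:J} and because $JBN=n(1-o(1))$.

Given $W_1=w_1$, the warden's actual law $\widehat Q$ is the average of $Q_\theta$ over $K_0$ independent draws of $\theta$. By convexity it suffices to bound the divergence of $\widehat Q$. With expectations over the code, $\E[\widehat Q]=\bar Q$, and so
\begin{equation}
\E\,\KL(\widehat Q\|Q_0)=\E\,\KL(\widehat Q\|\bar Q)+\KL(\bar Q\|Q_0).
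\end{equation}
Since $\KL\le\chi_2$ and $\bar Q\ge2^{-J}Q_0$,
\begin{equation}
\E\,\KL(\widehat Q\|\bar Q)\le\frac{\E\,\chi_2(Q_\theta\|\bar Q)}{K_0}\le\frac{2^J(1+c_{\max})^J}{K_0}\le e^{-J}.
\end{equation}
Finally, $e^{-J}=o(\delta_n)$, because $J/\log n\to\infty$ and $\delta_n\ge1/n$ for large $n$. Together with \eqref{eq:ideal}, this proves (i).

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

We use a random tree code. Give each word over $\mathcal X_2$ of length less than $\ell$, including the empty word, an independent label $\tau(\cdot)\sim P_T$. Given the labels, draw $X^\ell$ from
\begin{equation}
P_\tau(x^\ell)=\prod_{j=1}^\ell P_{X|T}(x_j|\tau(x^{j-1})).
\end{equation}
Put $T_j=\tau(X^{j-1})$ and $f_j(x^{j-1})=\epsilon_{\tau(x^{j-1})}$. On average over the labels, the triples $(T_j,X_j,Y_j)$ are i.i.d.\ copies of $(T,X,Y)$. Given all these triples, the labels of the words that are not prefixes of $X^\ell$ are still i.i.d.

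We have $\MI(X^\ell;Y^\ell|\tau)=-\E[\log\Sigma]$, where
\begin{equation}
\Sigma=\sum_{x^\ell}P_\tau(x^\ell)\prod_{j=1}^\ell\frac{P_{0,x_j}(Y_j)}{P_{0,X_j}(Y_j)}.
\end{equation}
Define
\begin{equation}
\mu_j=-\log P_{X|T}(X_j|T_j),\quad \iota_j=\log\frac{P_{0,X_j}(Y_j)}{P_Y(Y_j)},
\end{equation}
and let $w$ be the smallest positive value of $P_{0,x}(y)$. The term $x^\ell=X^\ell$ contributes $\exp(-\sum_j\mu_j)$ to $\Sigma$. Now consider the words that first differ from $X^\ell$ at position $k$. Their symbols after position $k$ are governed by labels off the true path. Given the triples, their total contribution therefore has mean at most
\begin{equation}
w^{-1}\exp\Big(-\sum_{j<k}\mu_j-\sum_{j>k}\iota_j\Big).
\end{equation}
The $\mu_j$ are bounded and i.i.d.\ with mean $\Ent(X|T)\ge R$, and the $\iota_j$ are bounded and i.i.d.\ with mean $\MI(X;Y)\ge R$. So each of these $\ell+1$ expressions is at most $w^{-1}e^{-(\ell-1)R+\Xi}$, where
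\begin{equation*}
\Xi=\max_k\Big|\sum_{j\le k}(\mu_j-\E\mu_j)\Big|+\max_k\Big|\sum_{j>k}(\iota_j-\E\iota_j)\Big|.
\end{equation*}
Doob's maximal inequality gives $\E[\Xi]=O(\sqrt\ell)$. By Jensen's inequality, applied conditionally on the triples,
\begin{equation}
\MI(X^\ell;Y^\ell|\tau)\ge\ell R-O(\sqrt\ell).
\end{equation}

For every labeling, the mutual information lies between $0$ and $\ell\log|\mathcal X_2|$. Hence the probability that it is at least $\ell(R-\gamma)$ stays bounded away from zero as $\ell\to\infty$. By the law of large numbers in $L^1$, the labeling satisfies \eqref{eq:t1} and \eqref{eq:t2} with probability tending to one. For large $\ell$, some labeling has all three properties.

\section{Proof of Theorem~\ref{th:gauss}}\label{app:gauss}

\subsection{Converse}

Reliability under $\mathcal H=0$ gives $\mathbf r\in\mathcal C$. Let $\bar P=\frac1n\sum_i\E[X_{1,i}^2]$ under $\mathcal H=1$. Conditioning on all non-covert messages, the argument for \eqref{eq:fano} yields
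\begin{equation}
(1-P_{e1})\log M_1\le n\bar P/2+\log2 .
\end{equation}
Gaussian laws maximize entropy for a given second moment. So a law with second moment $1+t$ has divergence at least $\phi(t)=(t-\log(1+t))/2$ from the standard Gaussian. Apply this to $hX_{1,i}+N_{Z,i}$, given the non-covert messages. As in \eqref{eq:psi}, and by the convexity of $\phi$, we get $\phi(h^2\bar P)\le\delta_n/n$. Hence $h^2\bar P\le(2+o(1))\sigma_n/n$, and $r_1\le1/h^2$.

\subsection{Achievability}

\emph{The frame.} Fix a tuple in $\mathcal C$ and $\gamma>0$. Take an \emph{inner code} for the non-covert network, of length $\ell\ge1/\gamma$, with rates within $\gamma$ of this tuple and error probability at most $\gamma$. Let $m_k$, uniform on $[M'_k]$, be the inner message of transmitter $k$, and put
\begin{equation}
\mathbf e_k(m)=\big(\cos(2\pi m/M'_k),\ \sin(2\pi m/M'_k)\big).
\end{equation}
A frame has length $N=2|\mathcal N|+\ell$. First, each transmitter $k$ in turn sends the two-symbol \emph{header} $\sqrt{\mathsf P_k}\,\mathbf e_k(m_k)$ while the others send zeros. Then all transmitters send their inner codewords $x_k^\ell(m_k)$ on the $\ell$ \emph{data positions}. Every frame meets the power constraints. The leftover channel uses carry zeros.

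\emph{The rule.} Fix $a>0$ and $\omega>0$, and let $\mathcal G=\{0,a,-a\}$. At header positions, $G=0$. At a data position, the receiver draws independent uniform guesses $m'_k$. It \emph{accepts} them with probability
\begin{equation}
\prod_k\exp\big(-\|\mathbf Y_k-\omega g_k\mathbf e_k(m'_k)\|^2/2\big),
\end{equation}
where $\mathbf Y_k\in\mathbb R^2$ is its output during header $k$. If it accepts, $G$ is uniform on $\{a,-a\}$; otherwise $G=0$. The design is blind because $N_Y$ and $N_Z$ are independent.

For a standard Gaussian vector $\mathbf N$ in $\mathbb R^2$, we have $\E[e^{-\|\mathbf v+\mathbf N\|^2/2}]=\frac12e^{-\|\mathbf v\|^2/4}$. Given the messages and the guesses, the acceptance probability is therefore a positive constant, which depends on $\omega$ but not on them, times
\begin{equation}
\prod_k\exp\Big(-\frac{\omega g_k^2\sqrt{\mathsf P_k}}{2}\Big(1-\cos\frac{2\pi(m_k-m'_k)}{M'_k}\Big)\Big).
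\end{equation}
This has two consequences. First, the overall acceptance probability $\kappa>0$ does not depend on the messages. Second, given acceptance, the probability that $m'_k=m_k$ for all $k$ with $g_k\ne0$ tends to one as $\omega\to\infty$.

\emph{The covert rate.} The equal mixture of the unit-variance Gaussians with means $\pm ha$ has $\chi_2$-divergence $\cosh(h^2a^2)-1$ from the standard Gaussian. Thus
\begin{equation}
c=\frac\ell N\kappa^2\big(\cosh(h^2a^2)-1\big).
\end{equation}
Let $O$ be a special symbol if $G=0$. Otherwise $I$ is a data position, say the $i$-th, and we let $O$ be the cell of a fixed finite partition of $\mathbb R$ into nondegenerate intervals that contains
\begin{equation}
\operatorname{sgn}(G)\Big(Y_I-\sum_kg_kx_{k,i}(m'_k)\Big).
\end{equation}
The receiver can compute $O$ without knowing the frame. We have $d=(\ell/N)\kappa\,d_\omega$, where $d_\omega$ is the divergence given $G\ne0$. As $\omega\to\infty$, $d_\omega$ tends to the divergence between the quantized unit-variance Gaussians with means $a$ and $0$. For a suitable partition, this is arbitrarily close to $a^2/2$. Hence $\sqrt2\,d/\sqrt c$ can be brought arbitrarily close to
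\begin{equation}
\sqrt{\frac\ell N}\,\frac{a^2}{\sqrt{2(\cosh(h^2a^2)-1)}},
\end{equation}
which tends to $1/h^2$ as $a\to0$ and $\gamma\to0$. We apply Lemma~\ref{lem:code} to this design.

\emph{The non-covert rates.} Each transmitter $k$ uses an independent random outer code, whose $JB$ letters are i.i.d.\ uniform inner messages. Each non-covert receiver applies its inner decoder to every frame. When the covert user is silent, this creates a discrete memoryless channel from each desired $m_k$ to its estimate. By Fano's inequality, its mutual information is at least $(1-\gamma)\log M'_k-\log2$. The receiver decodes each desired outer message separately, by its joint type. As in Section~\ref{sec:scheme}, this decoder tolerates the $o(JB)$ frames that the covert user affects. The resulting rates tend to the chosen tuple as $\gamma\to0$.

\emph{Fixing the code.} The warden can subtract the non-covert signals, and $\kappa$ does not depend on them. By \eqref{eq:Qtheta}, its divergence is thus the same for all non-covert messages. By Lemma~\ref{lem:code}(i) and Markov's inequality, this divergence is at most $\delta_n$ with probability at least $\eta$ over the ensemble. All error probabilities tend to zero in ensemble mean. Hence some sequence of codes is both covert and reliable.

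\end{document}
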